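\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\Below}{\textnormal{\textsc{Below}}}
\newcommand{\Above}{\textnormal{\textsc{Above}}}
\newcommand{\Probe}{\textnormal{\textsc{Probe}}}

\title{Structured Best Arm Identification without Gaps:\\ A Smoothed Analysis of Games with Transpositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

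\begin{document}
\maketitle

\begin{abstract}
We consider finding an exactly optimal move of a minimax game from noisy evaluations of its terminal states. The standard guarantees contain a term for every terminal state, and they diverge as the gap between the two best moves closes. We show that both features can be avoided on typical instances. Take any game, of any depth and with any transpositions, and perturb arbitrary payoffs in $[0,1]$ by Gaussians of standard deviation $\sigma$. An efficient algorithm that does not know $\sigma$ then solves the game, except with probability $\gamma+\delta$, from $\widetilde O(\min\{w^+w^-,S\}\log(1/\delta)/(\sigma\gamma)^2)$ observations. Here $w^+$ and $w^-$ are the largest sizes of minimal upper and lower proof sets, and $S$ is the number of plays. The probability of a wrong answer is at most $\delta$ on every instance. Thus the classical bound $w^+w^-$ for noiseless evaluation survives noise, with no dependence on the gap and only a polylogarithmic one on the number $L$ of terminal states. A lower bound matches it in all parameters, up to logarithms. The smoothed sample complexity of the hardest game with $L$ terminal states is therefore $\widetilde\Theta(L)$ among trees, but $\widetilde\Theta(L^2)$ once transpositions are allowed.
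\end{abstract}

\section{Introduction}

In structured best arm identification, introduced by \citet{huang17}, the payoffs of the arms are known functions of $L$ unknown means. A learner samples these means, called micro-observables, one at a time. It must name an optimal arm with error probability at most $\delta$. In the main example the arms are the first moves of a minimax game and the micro-observables are its terminal states. Several plays may end in the same state, which is called a transposition.

The algorithms of \citet{teraoka14}, \citet{garivier16}, \citet{huang17} and \citet{kaufmann17} come with bounds of the form $\sum_{i\le L}\Delta_i^{-2}\log(1/\delta)$, up to logarithms, where the smallest $\Delta_i$ is of the order of the gap between the two best moves. Gaps also govern the recent results for fixed budgets \citep{li26} and for two evaluation oracles \citep{chen26}. General methods for pure exploration are optimal for a fixed instance as $\delta\to0$ \citep{degenne19a,degenne19b}, but they do not say how large the optimum typically is. This matters in games, where small gaps are common. The values of deep trees with random payoffs concentrate \citep{pearl80}, and with transpositions two moves can be exactly tied with constant probability.

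\citet{huang17} close with three suggestions: that perturbing the payoffs might narrow the distance between their lower and upper bounds, that many terminal states may need no samples, and that sharing terminal states should make a problem easier. We take up all three through smoothed analysis \citep{spielman04}. An adversary picks the game and the payoffs, and then each payoff receives an independent $\mathcal N(0,\sigma^2)$ perturbation.

Our main result (Theorem~\ref{thm:ub} and Corollary~\ref{cor:games}) is that, except with probability $\gamma+\delta$,
\begin{equation}\label{eq:main}
\widetilde O\left(\frac{\min\{w^+w^-,\,S\}}{\sigma^2\gamma^2}\,\log\frac1\delta\right)
\end{equation}
observations suffice to find an optimal move, and even optimal strategies for both players. The product $w^+w^-$ is the classical bound for evaluating a win/loss game from \emph{noiseless} queries \citep{blum87,tardos89}. The gap can be as small as $\sigma/\sqrt{w^+w^-}$, so repeating each such query until the gap is resolved would give only $(w^+w^-)^2/\sigma^2$. The bound in terms of $w^+w^-$ covers every reward map that is regular in the sense of \citet{huang17}. We know of no earlier gap-free guarantee for exact identification in this generality. Existing smoothed analyses of games concern running time when the payoffs are known \citep{loff24,loff26,asadi26}.

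Section~\ref{sec:prob} describes the setting. Section~\ref{sec:lb} shows that solving a regular map takes order $\max\{w^+,w^-\}/\sigma^2$ observations, up to logarithms. Hence proof sets determine the smoothed cost of solving \emph{every} game up to a square. Section~\ref{sec:lbgames} gives a game with transpositions on which \eqref{eq:main} is tight. The algorithm and its analysis are in Section~\ref{sec:ub}, and Section~\ref{sec:games} specializes them to games. Proofs are in the appendix.

Several ingredients have earlier sources. Refuting one strategy after another, and locating a value by threshold tests, are standard in game search \citep{stockman79,pearl80,plaat96}. Drawing queries from a weighted certificate and measuring progress against an opposite certificate follows \citet{jain20}. Our weights for games are a form of those that \citet{laplante06} use for formulas. Spreading effort over cutoffs is as in \citet{luby93}, and Lemma~\ref{lem:margin} is in the tradition of isolation lemmas \citep{mulmuley87,beier06}. The main new step is Lemma~\ref{lem:charge}: if a search only uses \emph{one side} of each confidence interval, then a test at precision $r$ costs order $1/r$ on average, rather than $1/r^2$.

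\subsection{Notation}
We write $[L]=\{1,\dots,L\}$. For $A\subset[L]$, the complement is $A^c$ and the indicator vector is $\one_A\in\R^L$. The all-one vector is $\one$. Logarithms are natural unless a base is shown. The letter $C$ denotes universal constants that may change between occurrences. The notation $\widetilde O$ hides powers of $\log(2L/(\sigma\gamma))$.

\section{Problem setup}\label{sec:prob}

The learner knows a reward map $f=(f_1,\dots,f_K):\R^L\to\R^K$, but not the means $\mu\in\R^L$. Given $\mu$, all observations are independent. Those of micro-observable $i$ are identically distributed and $1$-subgaussian with mean $\mu_i$, and their law depends on $\mu$ only through $\mu_i$. The learner stops after $T$ observations.

Let $V(\mu)=\max_jf_j(\mu)$. Arm $j$ is \emph{optimal} if $f_j(\mu)=V(\mu)$; there may be several optimal arms. An index $i$ is \emph{principal} if $\mu_i=V(\mu)$. A learner is \emph{$\delta$-correct} for finding an optimal arm, or a principal index, if for every $\mu\in\R^L$ it stops with a wrong answer with probability at most $\delta$. To \emph{solve} an instance is to find both.

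Throughout we make the regularity assumption of \citet{huang17}.

\begin{assumption}[Regular reward maps]\label{ass:reg}
For every $j\in[K]$ and all $u\le v$ in $\R^L$, there is an $i\in[L]$ with $u_i\le f_j(u)\le f_j(v)\le v_i$.
\end{assumption}

Following their terminology, the \emph{lower} and \emph{upper proof sets} of $V$ are
\[
\cB^-=\{A\subset[L]:V(\one_A)=1\},\qquad \cB^+=\{B\subset[L]:V(\one_{B^c})=0\}.
\]
Let $w^-$ and $w^+$ be the largest sizes of inclusion-minimal members of $\cB^-$ and $\cB^+$.

\begin{lemma}\label{lem:lattice}
We have $f_j(\mu)=\max\{\min_{i\in A}\mu_i:f_j(\one_A)=1\}$ and
\begin{equation}\label{eq:lattice}
V(\mu)=\max_{A\in\cB^-}\min_{i\in A}\mu_i=\min_{B\in\cB^+}\max_{i\in B}\mu_i .
\end{equation}
Both families are closed under supersets, and $A\in\cB^-$ if and only if $A^c\notin\cB^+$. In particular, every lower proof set meets every upper proof set.
\end{lemma}

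An instance is \emph{$\sigma$-perturbed} if $\mu_i=\bar\mu_i+\sigma G_i$, where $\bar\mu\in[0,1]^L$ is arbitrary, $\sigma\in(0,1]$, and the $G_i$ are independent standard Gaussians. The symbol $\P$ includes the randomness of $\mu$, while $\P_\mu$ treats $\mu$ as fixed.

\paragraph{Minimax games}
A game is a finite rooted tree of histories. Each internal history belongs to Max or to Min, and the root belongs to Max. The $S$ maximal histories are the \emph{plays}. Each play ends in one of the $L$ terminal states, and $f_j(\mu)$ is the minimax value of the $j$th first move. This map is regular \citep{huang17}. We call the game a \emph{tree} if distinct plays end in distinct states, so that $S=L$. By backward induction, $A\in\cB^-$ exactly when Max can force the play to end in $A$, and $B\in\cB^+$ exactly when Min can force it to end in $B$.

\section{Lower bound: General setting}\label{sec:lb}

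In this section and the next, observations are Gaussian with unit variance and $\delta\le0.01$. We use a standard change of measure \citep[e.g.,][]{kaufmann16}, stated here for the median of $T$.

\begin{lemma}\label{lem:change}
Suppose that $k\ge1$ vectors differ from $\mu$ on pairwise disjoint sets of coordinates, by at most $d$ in each coordinate, and that none of them shares a correct answer with $\mu$. Then every $\delta$-correct learner satisfies $\P_\mu\bigl(T>k\log(1/\delta)/(2d^2)\bigr)>1/2$.
\end{lemma}

\begin{theorem}[Lower bound for every regular map]\label{thm:lb}
Let $w=\max\{w^+,w^-\}\ge2$ and $\sigma\le1/\sqrt{32\log(4L)}$. There is a $\sigma$-perturbed instance on which every learner that is $\delta$-correct for finding a principal index satisfies
\[
\P\left(T>\frac{(w-1)\log(1/\delta)}{36\,\sigma^2\log(4L)}\right)\ge\frac14 .
\]
\end{theorem}

For the ordinary bandit $f_j(\mu)=\mu_j$, principal indices are optimal arms and $w=L=S$. So the dependence of \eqref{eq:main} on $S$ cannot be improved beyond logarithms, even for trees.

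\section{Lower bound for minimax games}\label{sec:lbgames}

Transpositions can square this lower bound. Consider the following \emph{selection game} on $L=2n$ terminal states. Max first announces ``even'' or ``odd''. Max then selects a set $A$ of $n$ states such that $|A\cap[n]|$ has the announced parity. Finally Min picks a state in $A$. There are two arms, and $V(\mu)$ is the $n$th largest mean, so $w^-=n$ and $w^+=n+1$.

\begin{theorem}[Lower bound with transpositions]\label{thm:lbgames}
Consider the $\sigma$-perturbed selection game with $\bar\mu=0$, and let $0<\gamma\le1/32$.
\begin{enumerate}
\item[(a)] Every learner that is $\delta$-correct for finding an optimal arm satisfies
\[
\P\left(T>\frac{n^2\log(1/\delta)}{2048\,\sigma^2\gamma^2}\right)\ge\gamma .
\]
\item[(b)] Any learner, even one designed for this distribution of $\mu$, has probability at least $\gamma/2$ of answering wrongly or taking more than $n^2/(1024\,\sigma^2\gamma^2)$ observations.
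\end{enumerate}
\end{theorem}

Part (a) implies $\E T=\infty$. This is why we bound quantiles of $T$.

\section{Upper bound}\label{sec:ub}

The algorithm uses the reward map through the following object.

\begin{definition}[Probing schemes]
A probing scheme of cost $\Lambda$ assigns a distribution $p_A$ on $A$ to each $A\in\cB^-$, and a distribution $q_B$ on $B$ to each $B\in\cB^+$, such that
\begin{equation}\label{eq:scheme}
\sum_ip_A(i)q_B(i)\ge1/\Lambda\qquad\text{for all }A\in\cB^-,\ B\in\cB^+ .
\end{equation}
\end{definition}

Every regular map has a scheme of cost $w^+w^-$. Let $p_A$ be uniform on a minimal lower proof set inside $A$, and define $q_B$ in the same way. Greedy deletion finds these minimal sets with at most $L$ evaluations of $f$.

For $k\ge0$ let $r_k=2^{-k}$. Let $\hmu_{i,k}$ be the mean of the first
\[
n_k=\bigl\lceil2\cdot4^k\log\bigl(4L(k+1)^2/\delta\bigr)\bigr\rceil
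\]
observations of $i$. Observations are drawn only when needed, and are then kept. Let $\xi_i$ be the event that $|\hmu_{i,k}-\mu_i|<r_k$ for all $k$, and let $\xi=\bigcap_i\xi_i$. The subgaussian tail bound gives
\begin{equation}\label{eq:xi}
\P_\mu(\xi_i^c)\le\sum_{k\ge0}\frac{\delta}{2L(k+1)^2}\le\frac\delta L,\qquad\text{hence}\qquad\P_\mu(\xi)\ge1-\delta .
\end{equation}

The test $\Probe(i,\theta,k)$ inspects $\hmu_{i,j}$ for $j=0,1,\dots,k$ in turn, and halts as soon as $|\hmu_{i,j}-\theta|\ge r_j$. It reports \emph{low} if it halted with $\hmu_{i,j}\le\theta-r_j$. Otherwise it reports \emph{not low}. The report does not distinguish a mean that is clearly high from one that is too close to call. On $\xi$ the test has three properties:
\begin{enumerate}
\item[(P1)] If it reports low, then $\mu_i<\theta$.
\item[(P2)] If $\mu_i\le\theta-2r_k$, then it reports low.
\item[(P3)] It inspects $\hmu_{i,j}$ with $j\ge1$ only if $|\mu_i-\theta|<4r_j$.
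\end{enumerate}

The routine \Below{} (Algorithm~\ref{alg:below}) collects micro-observables that lie below their thresholds until these form an upper proof set. A call is \emph{charged} $4^j$ for each distinct pair $(i,j)$ such that it inspects $\hmu_{i,j}$. It has a budget $M$, and it \emph{fails} as soon as continuing would take its charge or its number of iterations above $M$. Otherwise it \emph{succeeds}. The routine \Above{} is the mirror image. It draws from $q_{Z^c}$, tests for high means, and runs until $Z\in\cB^-$.

\begin{algorithm}[ht]
\caption{$\Below(\theta,Z)$, with thresholds $\theta\in\R^L$, precision level $m$ and budget $M$}\label{alg:below}
\begin{algorithmic}
\WHILE{$Z\notin\cB^+$}
\STATE Draw $I\sim p_{Z^c}$ and, independently, $k\in\{0,\dots,m\}$ with $\P(k\ge j)=2^{-j}$ for $0\le j\le m$
\STATE If $\Probe(I,\theta_I,k)$ reports low, add $I$ to $Z$
\ENDWHILE
\RETURN $Z$
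\end{algorithmic}
\end{algorithm}

The main algorithm is \emph{proof set sampling} (PSS, Algorithm~\ref{alg:pss}). For each budget and precision, it locates the value by bisection, reads off the binary digits of a candidate principal index, and tries to verify the candidate. We write $D_c$ for the set of $i\in[L]$ whose $c$th binary digit is one. PSS knows neither $\bar\mu$, $\sigma$ nor $\gamma$.

\begin{algorithm}[ht]
\caption{PSS}\label{alg:pss}
\begin{algorithmic}
\FOR{$M=1,2,4,\dots$}
\FOR{every integer $m\ge0$ with $4^m\le M$}
\STATE $r\gets2^{-m}$, $a\gets-LM$, $b\gets LM$; all calls below use $m$ and $M$
\WHILE{$b-a>r$}
\STATE Let $z$ be a point of $r\mathbb Z$ nearest to $(a+b)/2$
\STATE If $\Below(z\one,\emptyset)$ succeeds, set $b\gets z$; otherwise set $a\gets z$
\ENDWHILE
\FOR{$c=1,\dots,\lceil\log_2(L+1)\rceil$}
\STATE Set digit $c$ of $i$ to one if $\Below((b+2r)\one-5r\one_{D_c},\emptyset)$ fails, and to zero otherwise
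\ENDFOR
\IF{$i\in[L]$}
\STATE $z\gets r\lfloor\hmu_{i,m}/r\rfloor$
\STATE $B\gets\Below((z-r)\one,\{i\})$, \ $A\gets\Above((z+2r)\one,\{i\})$
\STATE If both calls succeed, \textbf{return} $i$ and an arm $J$ with $f_J(\one_A)=1$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Correctness]\label{prop:correct}
For every $\mu\in\R^L$, on the event $\xi$, if PSS returns $(i,J)$ then $i$ is principal and $J$ is optimal.
\end{proposition}

We analyze PSS under a condition that holds for Laplace and logistic perturbations. Gaussian perturbations then follow by approximation.

\begin{assumption}[Smooth means]\label{ass:smooth}
The $\mu_i$ are independent, with $\E|\mu_i|\le3$. Each has a positive density $\phi_i$ on $\R$ such that $\log\phi_i$ is $h$-Lipschitz, where $h\ge1$.
\end{assumption}

\begin{theorem}[PSS upper bound]\label{thm:ub}
Run PSS with a probing scheme of cost $\Lambda$. Let $\delta,\gamma\in(0,1/2]$ and $\ell=\log(2L\Lambda h/\gamma)$. Under Assumption~\ref{ass:smooth}, with probability at least $1-\gamma-\delta$, PSS solves the instance after
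\[
T\le C\,\frac{\Lambda h^2}{\gamma^2}\,\ell^6\Bigl(\ell+\log\frac1\delta\Bigr)
\]
observations. The total number of iterations of its subroutines obeys the same bound. The same conclusions hold for every $\sigma$-perturbed instance, with $h=\sqrt{2\log(2L/\gamma)}/\sigma$.
\end{theorem}

The proof rests on three lemmas. The first two concern a call of \Below{} with no budget, and their mirror images hold for \Above. The first shows that the number of iterations depends on the \emph{first} powers of the inverse gaps.

\begin{lemma}[Iterations]\label{lem:steps}
Fix $\mu$ and the observations so that $\xi$ holds. Suppose that $B\in\cB^+$ and $\theta_i-\mu_i\ge2r_m$ for all $i\in B\setminus Z$. Let $\Phi>0$ satisfy
\[
\Phi\ge\sum_{i\in B\setminus Z}q_B(i)\Bigl(1+\frac4{\theta_i-\mu_i}\Bigr).
\]
For every integer $x\ge1$, the call $\Below(\theta,Z)$ takes more than $x\lceil2\Lambda\Phi\rceil$ iterations with probability at most $2^{-x}$.
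\end{lemma}

The second shows that iterations are cheap. Level $j$ is requested with probability $2^{-j}$. By (P3), its price $4^j$ is paid only for a mean within $4\cdot2^{-j}$ of its threshold, which has probability $O(h2^{-j})$. The three factors cancel. This estimate can fail for a rule that seeks out undecided micro-observables, and the one-sided reports prevent \Below{} from doing so.

\begin{lemma}[Charge]\label{lem:charge}
Let Assumption~\ref{ass:smooth} hold and $\delta\le1/2$. Fix nonrandom $\theta$, $Z$, $m$ and integers $N,x\ge1$. The probability that $\xi$ holds and the first $N$ iterations of $\Below(\theta,Z)$ are charged more than $89(m+1)hN+2x4^m$ is at most $me^{-x}$.
\end{lemma}

The third supplies proof sets for Lemma~\ref{lem:steps}. Under Assumption~\ref{ass:smooth} the means are almost surely distinct, so there is a unique principal index $i^*$. Write $V=V(\mu)$, and for $s\ge0$ let
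\[
A_s=\{i^*\}\cup\{j:\mu_j>V+s\},\qquad B_s=\{i^*\}\cup\{j:\mu_j<V-s\}.
\]
When $A_s\in\cB^-$, respectively $B_s\in\cB^+$, define
\[
\Psi_s^-=\sum_{j\in A_s\setminus\{i^*\}}\frac{p_{A_s}(j)}{\mu_j-V},\qquad
\Psi_s^+=\sum_{j\in B_s\setminus\{i^*\}}\frac{q_{B_s}(j)}{V-\mu_j}.
\]

\begin{lemma}[Isolation]\label{lem:margin}
Under Assumption~\ref{ass:smooth}, the following holds with probability at least $1-\gamma/2$. We have $|V|\le24L/\gamma$, and there is an integer $m\ge0$ such that, with $s=8r_m$,
\[
A_s\in\cB^-,\qquad B_s\in\cB^+,\qquad 4^m\le\frac{C\Lambda h^2\ell^2}{\gamma^2},\qquad
\frac{q_{B_s}(i^*)}s+\Psi_s^-+\Psi_s^+\le\frac{Ch\ell^2}{\gamma^2}.
\]
\end{lemma}

\begin{remark}
Once the principal index is known, $O(\epsilon^{-2}\log(1/\delta))$ further observations estimate $V$ to accuracy $\epsilon$. On perturbed instances, the size of the game and the required accuracy thus contribute additively to the cost.
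\end{remark}

\section{Best move identification in minimax games}\label{sec:games}

When the depth is not uniform, $w^+w^-$ can be of order $S^2$. A second scheme avoids this loss.

\begin{lemma}\label{lem:plays}
Every minimax game with $S$ plays has a probing scheme of cost $S$. If the game is given as an acyclic graph of positions, one can sample from this scheme in time polynomial in the size of the graph.
\end{lemma}

Execute the body of the inner loop of PSS once with this scheme and once with the scheme of cost $w^+w^-$, sharing the observations. Proposition~\ref{prop:correct} is unaffected, and the bound on the cost of each budget doubles. Theorem~\ref{thm:ub}, applied to the cheaper scheme, gives the following.

\begin{corollary}[PSS on minimax games]\label{cor:games}
Let $\delta,\gamma\in(0,1/2]$. There is a $\delta$-correct learner that, with probability at least $1-\gamma-\delta$, solves any $\sigma$-perturbed minimax game within the number of observations \eqref{eq:main}. On this event its running time is polynomial in that number and in the size of the graph of positions.
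\end{corollary}

On $\xi$, the strategies that force the play into the final sets $A$ and $B$ are optimal for Max and for Min, respectively.

\begin{remark}
A game with depth $d$ and branching factor $\kappa$ has $S\le\kappa^d$. For fixed $\sigma,\gamma,\delta$, a polylogarithmic number of observations per play therefore suffices, whatever the transpositions. The same arithmetic appears in the shrinkage theorem of \citet{hastad98}: a formula of size $S$ shrinks to size about $r^2S$ when a random fraction $r$ of its variables is left undecided, and here each undecided variable costs $r^{-2}$. Our proof does not use that theorem.
\end{remark}

\begin{remark}
The corollary covers ties between moves. For $f=(\max\{\mu_1,\mu_3\},\max\{\mu_2,\mu_3\})$ and $\bar\mu=0$, the two moves are tied with probability $1/3$. Every bound based on the gap between them is then infinite.
\end{remark}

\section{Discussion and Conclusions}

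\paragraph{The gap between the lower bound and the upper bound}
Up to logarithms, and for fixed $\gamma$ and small $\sigma$ and $\delta$, Theorems~\ref{thm:lb} and~\ref{thm:ub} place the smoothed cost of solving any regular map with $w\ge2$ between $w/\sigma^2$ and $w^2/\sigma^2$. The ordinary bandit attains the lower end and the selection game attains the upper end. We have not determined the cost of each individual game. For instance, noiseless randomized pruning evaluates the complete binary win/loss tree with about $S^{0.754}$ queries \citep{saks86}, and our bound does not capture this saving. Our guarantee on $T$ does not apply to unperturbed means, and we have not optimized the power of $\ell$.

\paragraph{Must every terminal state be sampled?}
No. In the monotone address function of \citet{wegener85} there are $2k$ address states and one data state for each $k$-subset of them. Max selects either $k+1$ address states, or a $k$-subset together with its data state. Min then picks a selected state. Here $w^+=w^-=k+1$, while $L=2k+\binom{2k}k$. For fixed $\sigma,\gamma,\delta$, PSS uses a number of observations polynomial in $k$. Bounds with a term for each terminal state are exponential in $k$.

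\paragraph{Do transpositions make a game easier?}
They can, as the address game shows. They can also make it much harder than any tree with the same terminal states. For fixed $\gamma$ and $\delta$, every tree is solved with $\widetilde O(L/\sigma^2)$ observations. The selection game needs $\Omega(L^2/\sigma^2)$, although $L$ queries solve it in the absence of noise. Since $w^+w^-\le L^2$, no game is harder by more than logarithmic factors.

\appendix

\section{Proofs for Section~\ref{sec:prob}}

\begin{proof}[Proof of Lemma~\ref{lem:lattice}]
Assumption~\ref{ass:reg} includes monotonicity. Apply it to the coordinatewise minimum and maximum of two vectors $\mu,\mu'$. This gives
\begin{equation}\label{eq:between}
\text{for some $i$, both $f_j(\mu)$ and $f_j(\mu')$ lie between $\mu_i$ and $\mu'_i$.}
\end{equation}
Hence $f_j$ is continuous, and $f_j(\mu)$ is always a coordinate of $\mu$. For fixed $A$, the continuous function $\theta\mapsto f_j(\theta\one+\one_A)-\theta$ takes values in $\{0,1\}$, so it is constant and equals $f_j(\one_A)$.

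Given $\mu$ and $\theta$, let $A=\{i:\mu_i>\theta\}$ and $\mu'=\theta\one+\one_A$. For each $i$, either both or neither of $\mu_i,\mu'_i$ exceed $\theta$. By \eqref{eq:between}, $f_j(\mu)>\theta$ if and only if $f_j(\mu')>\theta$, that is, if and only if $f_j(\one_A)=1$. With monotonicity, this proves the formula for $f_j$ and the first formula for $V$. It also shows that $V(\mu)\le\theta$ if and only if $\{i:\mu_i\le\theta\}\in\cB^+$, which is the second formula. The remaining claims follow from monotonicity and from $V(\one_A)\in\{0,1\}$.
\end{proof}

\section{Proofs for Sections~\ref{sec:lb} and~\ref{sec:lbgames}}

Truncate the interaction after $N$ observations, and let $N_i$ be the number taken from $i$. By the chain rule, the Kullback--Leibler divergence between the laws of the truncated interaction under $\mu$ and $\mu'$ is
\begin{equation}\label{eq:kl}
\frac12\sum_i\E_\mu[N_i]\,(\mu_i-\mu'_i)^2 .
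\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
Let $N=\lfloor k\log(1/\delta)/(2d^2)\rfloor$. By disjointness, one of the $k$ alternatives $\mu'$ makes \eqref{eq:kl} at most $Nd^2/(2k)\le\frac14\log(1/\delta)$. Suppose that $\P_\mu(T\le N)\ge1/2$. The event of stopping by time $N$ with an answer that is correct for $\mu$ then has probability at least $0.49$ under $\mu$, and at most $\delta$ under $\mu'$. By data processing, \eqref{eq:kl} is at least $0.49\log(1/\delta)-\log2$. For $\delta\le0.01$ this exceeds $\frac14\log(1/\delta)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Suppose that $w=w^-$; the other case is the mirror image. Let $A$ be a minimal lower proof set of size $w$. Let $R=\sqrt{2\log(4L)}$ and $\bar\mu=4R\sigma\one_A\in[0,1]^L$. With probability at least $1/2$, all $|G_i|\le R$ and the means are distinct. The means in $A$ then lie in $[3R\sigma,5R\sigma]$, and the others are at most $R\sigma$. By minimality of $A$, the principal index $i^*$ is the member of $A$ with the smallest mean.

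For $i\in A\setminus\{i^*\}$, lowering $\mu_i$ to $2R\sigma$ makes $i$ the only principal index. Apply Lemma~\ref{lem:change} with $k=w-1$ and $d=3R\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbgames}]
Almost surely the means are distinct. The set of the $n$ largest means is then Max's only optimal selection, and its parity determines the only optimal arm. Let $t=32\gamma/n$. Let $E$ be the event that the $n$th and $(n+1)$st largest means differ by at most $\sigma t$ and that exactly one of them has its index in $[n]$.

We claim that $\P(E)\ge2\gamma$. The ranking is uniform and independent of the order statistics, so the condition on the indices holds, independently, with probability $n/(2n-1)\ge1/2$. The $(n+1)$st largest mean is nonnegative with probability at least $1/4$. Given its value $y\ge0$, the $n$ larger means are distributed as an unordered sample of $n$ independent Gaussians conditioned to exceed $y$. The standard Gaussian hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$. So one of these means is at most $y+\sigma t$ with probability at least $1-\exp(-nt\sqrt{2/\pi})\ge nt/2$, where we used $nt\le1$. Thus $\P(E)\ge nt/16=2\gamma$.

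For $\mu\in E$, let $\mu'$ be obtained by exchanging the two means in question. It has the other optimal arm, and $\|\mu-\mu'\|_\infty\le\sigma t$. Lemma~\ref{lem:change} with $k=1$ and $d=\sigma t$ proves (a).

For (b), take $N=\lfloor(\sigma t)^{-2}\rfloor$. By \eqref{eq:kl} and Pinsker's inequality, the truncated interactions under $\mu$ and $\mu'$ are within total variation distance $1/2$. The two probabilities of answering correctly by time $N$ therefore sum to at most $3/2$. The map $\mu\mapsto\mu'$ preserves both $E$ and the law of $\mu$. So the learner fails with probability at least $\P(E)/4\ge\gamma/2$.
\end{proof}

\section{Proofs for Section~\ref{sec:ub}}

\begin{proof}[Proof of Proposition~\ref{prop:correct}]
On $\xi$, the number $z$ in the verification step satisfies
\begin{equation}\label{eq:z}
z-r<\mu_i<z+2r .
\end{equation}
By (P1) and its mirror image, all means in $B\setminus\{i\}$ are below $\mu_i$, and all means in $A\setminus\{i\}$ are above it. Since $A\in\cB^-$, an arm $J$ with $f_J(\one_A)=1$ exists. Lemma~\ref{lem:lattice} now gives $V(\mu)\le\mu_i\le f_J(\mu)\le V(\mu)$.
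\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
For $i\in B\setminus Z$, let $k_i$ be the least $k\ge0$ with $2r_k\le\theta_i-\mu_i$. Then $k_i\le m$ and $2^{k_i}\le1+4/(\theta_i-\mu_i)$. As $Z$ grows, consider the potential
\[
\sum_{i\in B\setminus Z}q_B(i)2^{k_i}.
\]
It is nonnegative and nonincreasing, and it starts at no more than $\Phi$. While the call runs, $A=Z^c$ is a lower proof set. By (P2), an index $i\in A\cap B$ enters $Z$ if it is drawn together with a level $k\ge k_i$. By \eqref{eq:scheme}, the expected decrease of the potential in an iteration is therefore at least
\[
\sum_{i\in A\cap B}p_A(i)\,2^{-k_i}\,q_B(i)\,2^{k_i}\ge1/\Lambda .
\]
So from every reachable state, the expected number of remaining iterations is at most $\Lambda\Phi$. By Markov's inequality, each block of $\lceil2\Lambda\Phi\rceil$ iterations ends the call with conditional probability at least $1/2$.
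\end{proof}

Under Assumption~\ref{ass:smooth} we have $\phi_i(y')\ge\phi_i(y)e^{-h|y-y'|}$. Integrating over a half-line gives
\begin{equation}\label{eq:hazard}
\phi_i(y)\le h\min\{\P(\mu_i<y),\,\P(\mu_i>y)\}\qquad\text{for all }y\in\R .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:charge}]
Fix $j\in\{1,\dots,m\}$. Say that iteration $t$ \emph{opens} $i$ if it is the first to draw $i$ together with a level $k\ge j$. Let $X_t=1$ if iteration $t$ opens some $i$ with $|\mu_i-\theta_i|<4r_j$. Let $X_t=0$ otherwise, and also after the call has ended. By (P3), on $\xi$ the charge at level $j$ in the first $N$ iterations is at most $4^j\sum_{t\le N}X_t$.

Let $\mathcal F_t$ be generated by the draws, the reports and the variables $X_1,\dots,X_t$ of the first $t$ iterations. The \emph{data} of index $i$ consist of $\mu_i$ and its whole sequence of observations. The data of different indices are independent. The law of each draw depends only on earlier draws and reports. Given the draws, each report and each $X_t$ is a function of the data of a single index. Hence, given $\mathcal F_{t-1}$, the data of different indices remain independent, each conditioned on what has been revealed about it.

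Consider an index $i\notin Z$ that has not been opened. All that has been revealed about it is that its earlier probes, if any, reported not low. This event contains $\xi_i\cap\{\mu_i>\theta_i\}$. By \eqref{eq:xi}, its probability is therefore at least $\frac12\P(\mu_i>\theta_i)$. By \eqref{eq:hazard},
\[
\P(|\mu_i-\theta_i|<4r_j)\le8r_je^{4hr_j}\phi_i(\theta_i)\le8hr_je^{4hr_j}\,\P(\mu_i>\theta_i).
\]
It follows that
\[
\P\bigl(|\mu_i-\theta_i|<4r_j\bigm|\mathcal F_{t-1}\bigr)\le\min\{1,\,16hr_je^{4hr_j}\}\le44hr_j .
\]
The next draw is conditionally independent of the data, and it has $k\ge j$ with probability $2^{-j}$. So $\E[X_t\mid\mathcal F_{t-1}]\le44h4^{-j}$.

Since $e^X\le1+2X$ for $X\in\{0,1\}$, we get $\E\exp(\sum_{t\le N}X_t)\le\exp(88hN4^{-j})$. Thus $\sum_{t\le N}X_t\le88hN4^{-j}+x$, except with probability $e^{-x}$. Multiply by $4^j$, sum over $j$, and add the charge at level zero, which is at most $N$.
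\end{proof}

To prove Lemma~\ref{lem:margin}, let $a_i\le b_i$ be the limits of $V$ as $\mu_i$ tends to $-\infty$ and to $+\infty$. They are functions of the other means $\mu_{-i}$, and each is either infinite or equal to one of those means. By \eqref{eq:lattice},
\begin{equation}\label{eq:clip}
V=\max\{a_i,\min\{\mu_i,b_i\}\}.
\end{equation}
When the means are distinct, $i=i^*$ if and only if $a_i<\mu_i<b_i$. Define
\[
g_\downarrow=V-a_{i^*},\qquad g_\uparrow=b_{i^*}-V,\qquad g=\min\{g_\downarrow,g_\uparrow\},\qquad W=g_\downarrow+g_\uparrow .
\]
Again by \eqref{eq:lattice}, $B_s\in\cB^+$ if and only if $g_\downarrow>s$, and $A_s\in\cB^-$ if and only if $g_\uparrow>s$.

\begin{lemma}\label{lem:geometry}
Under Assumption~\ref{ass:smooth}, the following statements and their mirror images hold.
\begin{enumerate}
\item[(i)] For $0\le s\le1/h$ and $\rho,\alpha>0$, \ $\P(s<g_\downarrow\le\rho,\ q_{B_s}(i^*)\ge\alpha)\le eh\rho/\alpha$.
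\item[(ii)] For $0<s\le\rho\le1/h$ and any interval $U\subset[\rho,\infty]$, \ $\P(g\le s,\ W\in U)\le2e(s/\rho)\,\P(W\in U)$.
\item[(iii)] For $0<s\le1/h$, \ $\P(g\le s)\le Chs\sqrt\Lambda\,\log(2/(hs))$.
\item[(iv)] For $s>0$, \ $\E[\Psi_s^+;\ g_\downarrow>s]\le h\log(1+1/(hs))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $y\in\R$, let $E_i(y)$ be the event that $y-\rho\le a_i<y-s$ and $q_B(i)\ge\alpha$, where $B=\{i\}\cup\{j\ne i:\mu_j<y-s\}$. The first condition ensures that $B\in\cB^+$. The event depends only on $\mu_{-i}$. Splitting according to $i^*=i$ and $\mu_i=y$, the probability to be bounded is at most $\sum_i\int\phi_i(y)\P(E_i(y))\,dy$. By \eqref{eq:hazard},
\[
\phi_i(y)\le e\,\phi_i(y-s)\le eh\,\P(\mu_i<y-s).
\]
By independence, the probability is thus at most
\[
eh\,\E\int\#\{i:E_i(y)\text{ holds and }\mu_i<y-s\}\,dy .
\]
For every index $i$ that is counted, $B$ equals $\{j:\mu_j<y-s\}$, which does not depend on $i$. Since $q_B$ is a distribution, the count is at most $1/\alpha$. Moreover, if some $i$ is counted, then \eqref{eq:clip} gives $y-\rho\le V<y$. The integrand therefore vanishes outside an interval of length $\rho$.

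(ii) Fix $i$ and $\mu_{-i}$ with $b_i-a_i\in U$. On an interval of length $\rho$, the density $\phi_i$ varies by a factor of at most $e$. If $a_i$ is finite, the probability that $\mu_i\in(a_i,a_i+s]$ is thus at most $es/\rho$ times the probability that $\mu_i\in(a_i,a_i+\rho)$. The latter interval lies inside $(a_i,b_i)$. The same argument applies at $b_i$. Add the two bounds, integrate over $\mu_{-i}$, and sum over $i$.

(iii) The proof sets $A_0$ and $B_0$ meet only in $i^*$. By \eqref{eq:scheme}, one of $p_{A_0}(i^*)$ and $q_{B_0}(i^*)$ is at least $\Lambda^{-1/2}$. Part (i) with $s=0$ and its mirror image give
\[
\P(W\le\rho)\le2eh\rho\sqrt\Lambda\qquad\text{for all }\rho>0 .
\]
Split the range of $W$ into dyadic intervals and apply (ii) to each:
\[
\P(g\le s)\le\P(W\le s)+\sum_{k\ge0:\,2^ks\le1/h}2e\,2^{-k}\,\P(W\le2^{k+1}s)+2ehs .
\]
The last term covers $W\ge1/h$. Every term is at most $Chs\sqrt\Lambda$, and there are at most $C\log(2/(hs))$ terms.

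(iv) Fix $i$. Condition on $\mu_i=y$ and on the sets $X=\{j:\mu_j<y-s\}$ and $Y=\{j:\mu_j>y\}$. Up to a null set, the event $\{i^*=i,\ g_\downarrow>s\}$ occurs exactly when $X\cup\{i\}\in\cB^+$ and $Y\cup\{i\}\in\cB^-$. The conditioning thus determines this event, and on it determines $B_s=X\cup\{i\}$.

For $j\in X$, the conditional density of $\mu_j$ at $y'<y-s$ is $\phi_j(y')/\P(\mu_j<y-s)$. By \eqref{eq:hazard} this is at most $h$. So $y-\mu_j$ exceeds $s$ and has density at most $h$. Its reciprocal therefore has conditional mean at most $h\int_s^{s+1/h}dt/t=h\log(1+1/(hs))$. Average with the weights $q_{B_s}(j)$ and sum over $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Since $\E|V|\le\sum_i\E|\mu_i|\le3L$, the bound on $|V|$ fails with probability at most $\gamma/8$. Let $s_{\min}=\gamma/(C_1h\sqrt\Lambda\,\ell)$. By Lemma~\ref{lem:geometry}(iii), $\P(g\le s_{\min})\le\gamma/8$ for a large enough universal constant $C_1$.

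Write $s_m=8r_m$. Let $m_0$ be the least $m$ with $s_m\le1/h$, and let $m_1\ge m_0$ be the least $m$ with $s_m\le s_{\min}$. Then
\[
s_{m_0}>\frac1{2h},\qquad4^{m_1}\le\frac{C\Lambda h^2\ell^2}{\gamma^2},\qquad m_1\le C\ell .
\]
Put $\eta=\gamma/(44(m_1+1))$. For each $m\in[m_0,m_1]$, with $s=s_m$, we exclude three events.

The first is $\{g_\downarrow>s,\ \Psi_s^+>h\log(1+1/(hs))/\eta\}$, and the second is its mirror image. Each has probability at most $\eta$, by Lemma~\ref{lem:geometry}(iv) and Markov's inequality.

The third is $\{s<g\le2s,\ q_{B_s}(i^*)\ge2hs/\eta^2\}$. It is empty unless $2hs\le\eta^2$. In that case $\rho=2s/\eta$ satisfies $2s\le\rho\le1/h$. The part of the event where $W\ge\rho$ has probability at most $2e\eta$, by Lemma~\ref{lem:geometry}(ii). On the rest we have $s<g_\downarrow\le\rho$, so its probability is at most $e\eta$, by Lemma~\ref{lem:geometry}(i).

These events have total probability at most $(3e+2)\eta(m_1+1)\le\gamma/4$. Suppose that none occurs and that $g>s_{\min}$. Let $m$ be the least integer $m\ge m_0$ with $s_m<g$, and let $s=s_m$. Then $m\le m_1$, $A_s\in\cB^-$ and $B_s\in\cB^+$. Also $\Psi_s^\pm\le Ch\ell/\eta\le Ch\ell^2/\gamma$. If $m>m_0$, then $s<g\le2s$, so $q_{B_s}(i^*)<2hs/\eta^2$. If $m=m_0$, the same bound holds because $2hs>1$. Hence $q_{B_s}(i^*)/s\le Ch\ell^2/\gamma^2$.
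\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
First suppose that Assumption~\ref{ass:smooth} holds. Let $\bar m\le C\ell$ be the largest $m$ allowed by the bound on $4^m$ in Lemma~\ref{lem:margin}. Let $M$ be the least power of two that is at least $C_4\Lambda h^2\ell^4/\gamma^2$, and set
\[
\Phi=C_2h\ell^2/\gamma^2,\qquad x=\lceil C_3\log(2LM/\gamma)\rceil,\qquad N=x\lceil2\Lambda\Phi\rceil .
\]
The universal constants $C_2$ and $C_3$ are specified below and do not depend on $C_4$. Since $x$ grows only logarithmically with $C_4$, we can choose $C_4$ so that
\begin{equation}\label{eq:budget}
M\ge89(\bar m+1)hN+2x4^{\bar m}\qquad\text{and}\qquad M>24/\gamma .
\end{equation}
We show that PSS stops at budget $M$ at the latest. For the analysis, imagine that all passes of the inner loop at this budget are carried out. Give each position in their sequence of calls its own independent supply of random numbers.

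\emph{Step 1: all relevant calls are cheap.} The input of a call depends on the observations, so we take a union bound over inputs. Consider inputs of the forms used by PSS with thresholds in $[-LM-5,LM+5]$. Each is specified by its form, by one point of $r_m\mathbb Z$, and by at most one index or digit. As $2^{\bar m}\le M$, there are at most $(2LM)^C$ combinations of a level $m\le\bar m$, a position and an input. Apply Lemma~\ref{lem:charge} to each. For $C_3$ large, the probability that $\xi$ holds and some combination is charged more than $M$ in its first $N$ iterations is at most $\gamma/4$, by \eqref{eq:budget}.

\emph{Step 2: easy calls are short.} Fix means and observations for which $\xi$ and the conclusion of Lemma~\ref{lem:margin} hold. Take the least $m$ provided by that lemma, let $r=r_m$ and $s=8r$, and consider the pass with this $m$. Say that a call $\Below(\theta,Z)$ is \emph{easy} if
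\[
\theta_j\ge V-3r\text{ for all }j,\qquad\text{and either}\quad i^*\in Z\quad\text{or}\quad\theta_{i^*}\ge V+2r .
\]
Say that $\Above(\theta,Z)$ is easy if $\theta_j\le V+3r$ for all $j$ and $i^*\in Z$.

In an easy call of \Below, every $j\in B_s\setminus\{i^*\}$ has $\theta_j-\mu_j\ge(V-\mu_j)/2\ge4r$. So Lemma~\ref{lem:steps} applies with $B=B_s$, and the sum in that lemma is at most
\[
1+2q_{B_s}(i^*)/r+8\Psi_s^+ .
\]
In an easy call of \Above, the corresponding sum is at most $1+8\Psi_s^-$. Both bounds are at most $\Phi$ for $C_2$ large. Given the earlier calls, an easy call thus needs more than $N$ iterations with probability at most $2^{-x}$. The pass has at most $C\log(2LM)$ calls. For $C_3$ large, the probability that some easy call needs more than $N$ iterations is at most $\gamma/4$.

Combining the two steps with \eqref{eq:xi} and Lemma~\ref{lem:margin}, the following holds with probability at least $1-\gamma-\delta$. The event $\xi$ and the conclusion of that lemma hold, and every easy call of this pass with thresholds in the range of Step~1 succeeds. We work on this event.

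\emph{Step 3: the pass returns.} By \eqref{eq:budget}, $|V|<LM$. In the bisection, a successful call implies $V<z$, by (P1). A failed call is not easy, so it implies $z<V+2r$. Hence $a<V+2r$ and $b>V$ throughout. At the end $b-a=r$, and so
\[
V<b<V+3r .
\]

In the call for digit $c$, the thresholds lie in $(V-3r,V)$ on $D_c$ and in $(V+2r,V+5r)$ outside $D_c$. If $i^*\notin D_c$, the call is easy and succeeds. If $i^*\in D_c$, every member of the lower proof set $A_s$ has its mean above its threshold. By (P1), $Z$ never meets $A_s$, so it never becomes an upper proof set and the call fails. Thus the candidate is $i=i^*$.

By \eqref{eq:z}, $z-r>V-3r$ and $z+2r<V+3r$. Both verification calls are therefore easy, with thresholds in the range of Step~1, and PSS returns. The answer is correct by Proposition~\ref{prop:correct}.

\emph{Step 4: counting observations.} For $4^j\le M$ we have $n_j\le C4^j(\ell+\log(1/\delta))$. A call with budget $M'\le M$ thus uses at most $CM'(\ell+\log(1/\delta))$ observations, and so does the computation of $\hmu_{i,m}$. A call also makes at most $M'$ iterations. Each budget has at most $C\ell$ passes of at most $C\ell$ calls. Summing over $M'=1,2,4,\dots,M$ gives $T\le CM\ell^2(\ell+\log(1/\delta))$, and the same bound on the number of iterations.

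\emph{Step 5: Gaussian perturbations.} Let $R=\sqrt{2\log(2L/\gamma)}\ge1$. Let $\psi(y)=y^2/2$ for $|y|\le R$, and $\psi(y)=R|y|-R^2/2$ otherwise. Then $\psi$ is $R$-Lipschitz and $\psi(y)\le y^2/2$. Also
\[
\sqrt{2\pi}\le\int e^{-\psi(y)}\,dy\le\sqrt{2\pi}+2e^{-R^2/2}/R .
\]
Let $\widetilde G$ have density proportional to $e^{-\psi}$. This density is at least $1-e^{-R^2/2}$ times the standard Gaussian density. So the two laws are within total variation distance $e^{-R^2/2}=\gamma/(2L)$. Moreover,
\[
\E|\widetilde G|\le\frac{2+2e^{-R^2/2}(1+R^{-2})}{\sqrt{2\pi}}<2 .
\]
With independent copies $\widetilde G_i$, the means $\bar\mu_i+\sigma\widetilde G_i$ satisfy Assumption~\ref{ass:smooth} with $h=R/\sigma$. Their joint law is within total variation distance $\gamma/2$ of that of the $\sigma$-perturbed instance. Apply the first part of the theorem with $\gamma/2$ in place of $\gamma$.
\end{proof}

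\section{Proofs for Section~\ref{sec:games}}

\begin{proof}[Proof of Lemma~\ref{lem:plays}]
For a history $u$, let $S(u)$ be the number of plays that extend it. Say that a player moves \emph{proportionally} if, at $u$, the player picks the successor $u'$ with probability $S(u')/S(u)$.

For $A\in\cB^-$, fix a pure strategy of Max that forces the play into $A$. Let $p_A$ be the law of the terminal state when Min moves proportionally against it. For $B\in\cB^+$, define $q_B$ in the same way with the players exchanged.

The two fixed strategies produce a play $u_0,\dots,u_d$ that ends in some state $i$. Then $p_A(i)$ is at least the product of the ratios $S(u_{t+1})/S(u_t)$ over Min's turns in this play. Likewise, $q_B(i)$ is at least their product over Max's turns. Hence
\[
p_A(i)q_B(i)\ge\prod_{t<d}\frac{S(u_{t+1})}{S(u_t)}=\frac1S .
\]
The counts and the forcing strategies are computed by backward induction on the graph of positions.
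\end{proof}

\end{document}
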